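# Equivariant Networks as Parallel Machines: Application to the Number of Free Parameters under Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight sharing is expected to let equivariant networks work with fewer parameters. We determine what it is worth for every finite permutation group $G$ and every continuous equivariant target. Up to factors polynomial in the input and output dimensions, the least number of free parameters with which a $G$-equivariant ReLU network reaches a given accuracy equals the time needed to reach that accuracy on a parallel machine. This machine obeys no symmetry constraint and has $|G\cdot x|$ processors on input $x$. For discrete data, the multiplicative loss is only polylogarithmic in $|G|$. The weights are arbitrary real numbers, and no accuracy is lost in either direction. Thus the group matters only through the sizes of its orbits. As applications, we compress ordinary networks by imposing a symmetry on them, and we show that polynomially many free parameters are more powerful than polynomial-size circuits if and only if $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$.

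## 1 Introduction

Convolutional networks, DeepSets and graph networks build a symmetry into the model by tying weights together (Cohen & Welling, 2016; Zaheer et al., 2017). A group $G$ permutes the neurons, and connections in the same orbit carry the same weight. Such a network has up to $|G|$ times fewer free parameters than connections.

This count compares two networks of the same shape. The more useful comparison is between the best networks for the same target. Sannai, Takai & Cordonnier (2024) introduced the relevant quantity: the least number of parameters with which an equivariant network approximates a given map $F$ to accuracy $\varepsilon$. They decomposed $F$ into functions invariant under stabilizer subgroups, and bounded this quantity by its analogues for those functions. Its value, and the way in which it depends on the group, remained undetermined.

Worst-case approximation rates do not settle the matter. For several standard architectures, Siegel et al. (2026) found the same rates on Hölder classes with and without symmetry. They suggested that a finer analysis may be needed to see a difference.

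We give such an analysis for each individual target. Our main result, Theorem 1, says that *free parameters measure parallel time, with one processor for each point in the orbit of the input*. The processors have addresses and can run any parallel algorithm. Whether $G$ is abelian or simple, and which irreducible representations it has, are irrelevant at this precision.

The starting point is the decomposition of Sannai et al. (2024), applied to every hidden layer. It turns a network into a computation on the orbit of its input. The points of that orbit are poor processors: they have no addresses, they all communicate along the same group element at the same time, and their wiring changes with the stabilizer of the input. We construct one placement of a hypercube in $G$ that has low congestion on every sufficiently large orbit, and show that the network can install it by itself.

### 1.1 Contributions

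- We characterize the optimal number of free parameters, for all finite permutation groups, compact domains, targets and accuracies (Theorem 1).
- We deduce that two groups with orbits of the same sizes are equally useful for every target that has both symmetries (Corollary 1).
- We show that an ordinary network of size $W$ and depth $L$ can be replaced by an equivariant one with roughly $\sqrt W+L\lceil W/P\rceil$ free parameters, when all orbits have at least $P$ points (Theorem 2).
- We show that a superpolynomial advantage of weight sharing over Boolean circuits is equivalent to $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$ (Theorem 3).

### 1.2 Related work

**Symmetries and numbers of parameters.** Networks with a group of automorphisms go back to Shawe-Taylor (1993). Group averaging and regular hidden layers make them universal (Yarotsky, 2022; Ravanbakhsh, 2020). Averaging already evaluates a sum over $G$ with few parameters, which amounts to using processors that communicate only at the end. Anderson & Dawar (2017) characterized symmetric circuits with polynomially many *gates*. Closest to our question, Bhattacharyya (2026) counts *orbits* of gates in symmetric circuits of small support. That work bounds the overhead of imposing symmetry for functions on sets and for Weisfeiler–Leman invariant functions on graphs. We allow arbitrary groups and hidden actions, and bound the gain as well as the overhead.

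**Networks and parallel computation.** Loukas (2020) related graph networks to distributed algorithms, and Sanford et al. (2024) related transformers to massively parallel computation. Their processors come from nodes or tokens, whereas ours are transformed copies of the whole input. Group actions were studied as interconnection networks by Annexstein et al. (1990). Our routing adapts the random paths of Valiant & Brebner (1981) and the polynomial hashing of Mehlhorn & Vishkin (1984). The other borrowed tools are credited where they are used.

## 2 Preliminaries

Let $X,Y$ be nonempty finite sets, and let $G$ be a group of permutations of $X\sqcup Y$ that preserves both. It acts on $\mathbb R^X$ and $\mathbb R^Y$ by $(\sigma\cdot x)(a)=x(\sigma^{-1}a)$. Several channels are modeled by disjoint copies of a $G$-set. Put
$$n=|X|+|Y|,\qquad \ell=\lceil\log_2|G|\rceil+1\le n^2 .$$
Throughout, $K\subset\mathbb R^X$ is compact and $G$-stable, and $F:K\to\mathbb R^Y$ is continuous and equivariant. Norms are maximum norms, and implied constants are absolute unless a family of problems is fixed.

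**Definition 1.** A *$G$-network* is a finite directed acyclic graph with real weights and biases, on which $G$ acts by automorphisms that preserve them. Its input vertices form the $G$-set $X$, and its output vertices, which are sinks, form the $G$-set $Y$. An output vertex computes an affine combination of its predecessors. A hidden vertex applies ReLU to such a combination.

The *number of free parameters* is the number of orbits of edges plus the number of orbits of non-input vertices. We write $c_G(\varepsilon;F)$ for its minimum over all $G$-networks $N$ with $\max_K\|N-F\|<\varepsilon$.

As usual, absent connections are not counted. Skip connections are allowed. Removing them raises the count $p$ to at most $O((p+n)^2)$.

**Definition 2.** A *parallel program* on $2^k$ processors is a list of *registers*, which are functions $r(x,u)$ of an input $x\in\mathbb R^X$ and an address $u\in\{0,1\}^k$. The initial registers are $1$, the coordinates $x(a)$, and the bits $u_j$. Each *instruction* forms a new register from earlier ones as
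$$\alpha r+\beta r'\quad(\alpha,\beta\in\mathbb R),\qquad \mathrm{ReLU}(r),\qquad\text{or}\qquad (x,u)\mapsto r(x,u^j),$$
where $u^j$ is $u$ with bit $j$ flipped. The last instruction is an *exchange*. The output $\Pi(x)\in\mathbb R^Y$ consists of designated registers evaluated at $u=0$.

For compact $K'\subset K$, let $\tau_k(\varepsilon;F,K')$ be the least number of instructions for which $\|\Pi-F\|<\varepsilon$ on $K'$. It is $0$ if $K'$ is empty.

This is the standard hypercube machine. All processors execute an instruction at once, so $\tau_k$ is a running time. For $k=0$, it is essentially the size of an ordinary ReLU network. A program on $2^{k+r}$ processors runs on $2^k$ processors with slowdown $O(2^r)$, by keeping $2^r$ copies of each register.

Boolean circuits can be evaluated on registers with values in $\{0,1\}$, since $b\wedge b'=\mathrm{ReLU}(b+b'-1)$. A bit $b$ can also *gate* a real register with $|r|\le M$:
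$$b\,r=\mathrm{ReLU}\big(r-M(1-b)\big)-\mathrm{ReLU}\big(-r-M(1-b)\big).$$
Every register is continuous in $x$, so a suitable $M$ exists on each bounded set of inputs. Bits can therefore select among real values. We use this freely, together with the following classical routines, whose proof is recalled in Appendix A.

**Lemma 1.** *Suppose each processor holds a key and a query of $b$ bits and a vector of $v$ real values. On a bounded set of inputs, each of the following takes $O\big((k+1)^2(k+b+v)\big)$ instructions:*

1. *sorting the records by key;*
2. *a* lookup, *in which each processor receives the sum of the vectors whose key equals its query.*

Finally, call $x$ *$\delta$-separated* if any two of its coordinates are equal or differ by at least $\delta$. A set is *separated* if one $\delta>0$ works for all its points.

**Example 1.** Every finite set is separated, including sets of digital images or adjacency matrices. The cube $[0,1]^X$ contains separated $G$-stable compact sets of measure arbitrarily close to $1$.

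## 3 Parameter–processor relation

### 3.1 Warm up example with $(\mathbb Z/2)^k$

Consider inputs $x=(t,x_1,x_1',\dots,x_k,x_k')$ with $t\in[0,1]$, and let $G=(\mathbb Z/2)^k$ swap the two members of each pair. If every pair is $(0,1)$ or $(1,0)$, the orbit of $x$ is a hypercube. Each of its points displays its own address $(x_1,\dots,x_k)$, and applying a generator performs an exchange.

For instance, put $r(x)=\mathrm{ReLU}\big(t-\sum_j2^{-j}x_j-2^{-k-1}\big)$. Then
$$2^{1-k}\sum_{\sigma\in G}r(\sigma\cdot x)$$
is the midpoint rule for $2\int_0^1\mathrm{ReLU}(t-s)\,ds=t^2$. It has error at most $4^{-k}$, one hidden layer, and $O(k)$ free parameters.

A piecewise linear function of this accuracy needs at least $2^k/3$ pieces. An ordinary network with $U$ neurons in $L$ hidden layers has at most $(U+1)^L$ pieces along a line. At every fixed depth it therefore needs exponentially many neurons (this is the argument of Yarotsky, 2017).

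If instead all pairs are $(0,0)$, the orbit is a single point. All tied neurons then carry the same value, and the parallelism disappears. We now show that this picture holds for every group and accounts for the whole effect of weight sharing.

### 3.2 The main theorem

**Theorem 1.** *Put*
$$K_k=\{x\in K:\ |G\cdot x|\le 2^k\},\qquad T_G(\varepsilon;F)=\max_{k\ge0}\ \tau_k(\varepsilon;F,K_k).$$
*There is an absolute constant $C$ such that, for all $G$, $K$, $F$ and $\varepsilon>0$,*
$$c_G(\varepsilon;F)\le Cn\ell^6\,T_G(\varepsilon;F)+n^C,\qquad T_G(\varepsilon;F)\le Cn\ell^5\,c_G(\varepsilon;F)+n^C .$$
*If $K$ is separated, the factors $Cn\ell^6$ and $Cn\ell^5$ can be replaced by $C\ell^6$ and $C\ell^5$.*

The programs defining $T_G$ need not be equivariant, and $G$ enters $T_G$ only through the sets $K_k$. Since $K_k=K$ for $k\ge\ell-1$, the maximum is attained at some $k<\ell$. The rest of this section proves the theorem.

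### 3.3 Reduction to one function per orbit

An *orbit program* has registers $r:\mathbb R^X\to\mathbb R$ and starts from $1$ and the coordinates. Its instructions are linear combinations of two registers, ReLU, and
$$(T_\sigma r)(x)=r(\sigma\cdot x),\qquad (\Sigma_Hr)(x)=\sum_{h\in H}r(h\cdot x),$$
for $\sigma\in G$ and subgroups $H\le G$.

**Lemma 2.**

1. *A $G$-network with $p$ free parameters is computed by an orbit program with $O(p+n)$ instructions.*
2. *If an orbit program with $s$ instructions has error less than $\varepsilon$ on $K$, then $c_G(\varepsilon;F)=O(s+n)$.*

*Proof.* (1) Let $f_v$ be the function computed at a vertex $v$. We have $f_{\sigma^{-1}v}=T_\sigma f_v$, so it suffices to compute $f_v$ for one vertex in each orbit. This is the decomposition of Sannai et al. (2024, Theorem 1), applied to all vertices.

Treat the representatives in order of depth. Let $v$ be one of them, with stabilizer $H$. The $H$-orbits of edges entering $v$ correspond bijectively to the $G$-orbits of edges entering $G\cdot v$. Suppose the edge $(w,v)$ has weight $\alpha$, and $w=\sigma^{-1}w_0$ with $w_0$ a representative. Its $H$-orbit contributes
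$$\frac{\alpha}{|H\cap\mathrm{Stab}(w)|}\ \Sigma_HT_\sigma f_{w_0}.$$
So each free parameter costs $O(1)$ instructions. A further $|Y|$ translations give all outputs.

(2) For each register $r$, create vertices $(r,g)$, $g\in G$, that carry $r(g\cdot x)$. Let $\sigma$ send $(r,g)$ to $(r,g\sigma^{-1})$.

For the coordinate $x(a)$, the vertex indexed by $g$ reads the input $g^{-1}a$. For $T_\sigma r$, it reads $(r,\sigma g)$. For $\Sigma_Hr$, we insert vertices indexed by the cosets $Hg$, with edges $(r,g)\to Hg\to(\Sigma_Hr,g)$. Each of these families of edges is a single orbit. The other instructions act separately for each $g$. A hidden vertex with no activation is replaced by two ReLU vertices.

For each orbit representative $y_i\in Y$, let $r_i$ be its output register. Join $(r_i,g)$ to the output $g^{-1}y_i$ with weight $1/|\mathrm{Stab}(y_i)|$. The value at $y$ is then an average of numbers $r_i(g\cdot x)$ with $gy=y_i$. Each is within $\varepsilon$ of $F(g\cdot x)(y_i)=F(x)(y)$. ∎

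We need short and computable words for group elements. The next lemma follows the ideas of Babai & Erdős (1982) and Babai et al. (1991), and is proved in Appendix B.

**Lemma 3.** *Every $H\le G$ has elements $g_1,\dots,g_q$, with $q\le3\log_2|H|$, such that each $h\in H$ can be written as*
$$h=g_q^{e_q}\cdots g_1^{e_1},\qquad e=e(h)\in\{0,1\}^q.$$
*The map $h\mapsto e(h)$ and a bijection $\{0,\dots,|H|-1\}\to H$ have Boolean circuits of size $n^{O(1)}$.*

In particular, minima over orbits are cheap. If $R$ takes values in an ordered set, the recursion
$$R_q=R,\qquad R_{t-1}(x)=\min\{R_t(x),R_t(g_t\cdot x)\}\tag{1}$$
gives $R_0(x)=\min_{h\in H}R(h\cdot x)$. A minimizing $h$ can be carried along.

From now on, $g_1,\dots,g_q$ and $e(\cdot)$ refer to $H=G$.

### 3.4 Construction of a hypercube on every orbit

A map $\gamma:\{0,1\}^k\to G$ assigns to the hypercube edge from $u$ to $u^j$ the path
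$$\gamma_t(u,j)=g_t^{e_t}\cdots g_1^{e_1}\,\gamma(u)\quad(0\le t\le q),\qquad\text{where } e=e\big(\gamma(u^j)\gamma(u)^{-1}\big).$$
It starts at $\gamma(u)$ and ends at $\gamma(u^j)$.

**Lemma 4.** *For $1\le k\le\ell$, there are $B=O(\ell^2)$ and a map $\gamma$ with a Boolean circuit of size $n^{O(1)}$ such that the following holds. For every subgroup $H$ with $[G:H]\ge2^{k-1}$, every coset $gH$, and all $j,t$, at most $B$ addresses $u$ satisfy $\gamma_t(u,j)\in gH$.*

*Proof.* Regard the addresses as distinct elements of the field with $2^\ell$ elements. Choose a uniformly random polynomial of degree less than $2b$ over this field. Define $\gamma(u)$ by reading its value at $u$ as an integer, reducing modulo $|G|$, and applying the bijection of Lemma 3. Any $2b$ values of $\gamma$ at distinct addresses are independent. Each equals a given group element with probability at most $2/|G|$.

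If $\gamma(u)$ and $\gamma(u^j)$ were exactly uniform, then $\gamma(u^j)\gamma(u)^{-1}$ would be independent of $\gamma(u)$. Hence $\gamma_t(u,j)$ would be uniform. For our distribution, this gives
$$\Pr[\gamma_t(u,j)\in gH]\le\frac4{[G:H]}\le\frac4{2^{k-1}} .$$

Fix the value of the bit $u_j$. For the $2^{k-1}$ addresses with this bit, the pairs $\{u,u^j\}$ are disjoint, so any $b$ of the events above are independent. The probability that at least $b$ of them occur is at most
$$\binom{2^{k-1}}{b}\Big(\frac4{2^{k-1}}\Big)^b\le\frac{4^b}{b!}.$$

Every subgroup has at most $\ell$ generators, so $G$ has at most $2^{\ell^2}$ subgroups. There are thus $2^{O(\ell^2)}$ choices of $H$, $gH$, $j$, $t$ and $u_j$. For some $b=O(\ell^2)$, the union bound is less than $1$. Fix a polynomial that avoids all these events, and put $B=2b$. ∎

In this subsection and the next, $D$ is a bounded $G$-stable set of $\delta$-separated vectors. On $D$, the bit $[x(a)>x(a')]$ equals
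$$\delta^{-1}\big(\mathrm{ReLU}(x(a)-x(a'))-\mathrm{ReLU}(x(a)-x(a')-\delta)\big).$$
So $n^{O(1)}$ instructions compute, in binary, the *pattern*
$$\pi(x)(a)=|\{a':x(a')<x(a)\}|.$$
The map $\pi$ is equivariant, and $x$ and $\pi(x)$ have the same stabilizer. Hence $\pi$ is injective on each orbit.

**Proposition 1.** *Let $\Pi$ be a parallel program with $s$ instructions on $2^k$ processors, where $k\le\ell$. There is an orbit program with $O(\ell^5s)+n^{O(1)}$ instructions whose output at every $x\in D$ with $|G\cdot x|\ge2^{k-1}$ is $\sigma^{-1}\cdot\Pi(\sigma\cdot x)$ for some $\sigma\in G$ depending on $x$.*

*Proof.* For $k=0$, use $\Pi$ itself. Otherwise take $\gamma$ and $B$ from Lemma 4. The program below does not depend on $x$. To analyze it, fix $x$ and call the points of $G\cdot x$ *sites*. A register stores one number at each site, and $T_\sigma$ lets each site $z$ read from $\sigma\cdot z$.

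*Step 1: a common input.* Let $x^*$ be the site with the lexicographically least pattern. By (1), every site $z$ computes an element $\sigma(z)$ with $\sigma(z)\cdot z=x^*$. It obtains the coordinates of $x^*$ by selecting among its own.

*Step 2: placement and routing.* The address $u$ is hosted at the site $\gamma(u)\cdot x^*$. A message from $u$ to $u^j$ visits the sites $\gamma_t(u,j)\cdot x^*$. At step $t$, it either stays where it is or moves by $g_t$.

The sites correspond to the cosets of $\mathrm{Stab}(x^*)$, a subgroup of index at least $2^{k-1}$. By Lemma 4, for fixed $j$, no site ever holds more than $B$ messages. The case $t=0$ shows that no site hosts more than $B$ addresses. We give each site $B$ slots for hosted addresses and $B$ slots for messages.

Messages that contain their source address can be routed in direction $j$ with $n^{O(1)}$ instructions. At step $t$, the site $z$ reads the messages at $g_t^{-1}\cdot z$. It computes $e_t$ for these messages and for its own. It keeps its own messages with $e_t=0$ and the incoming ones with $e_t=1$, in increasing order of source address.

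*Step 3: distributing the addresses.* The host of address $0$ recognizes itself by testing $\pi(z)=\gamma(0)\cdot\pi(x^*)$. For $j=1,\dots,k$, every address $u$ installed so far sends a message in direction $j$, which installs $u^j$ on arrival. These messages are among those of Step 2, so the slots suffice. At the end, each site knows the sorted list of the addresses it hosts.

Next, for each $j$, route one message from every address. Each site stores bits recording which slot was copied to which at each step, including the final delivery to the slot of $u^j$. Everything so far takes $n^{O(1)}$ instructions and is done once.

*Step 4: running $\Pi$ on $x^*$.* Represent each register of $\Pi$ by $B$ registers, one per hosting slot. The initial registers are available from Steps 1 and 3. A linear combination or a ReLU costs $B$ instructions.

An exchange in direction $j$ replays the recorded moves. At each step, every new slot is a sum of $2B$ gated registers. The cost is $O((q+1)B^2)=O(\ell^5)$.

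*Step 5: output.* The host of address $0$ now holds $\Pi(x^*)$. For each output coordinate, all other sites supply a large constant, and (1) broadcasts the value. Each site $z$ then permutes the result by $\sigma(z)^{-1}$. This takes $n^{O(1)}$ instructions. ∎

### 3.5 Construction of an orbit on a hypercube

**Proposition 2.** *For every orbit program with $s$ instructions and every $k\le\ell$, there is a parallel program on $2^k$ processors with $O(\ell^5s)+n^{O(1)}$ instructions that has the same output at every $x\in D$ with $|G\cdot x|\le2^k$.*

*Proof.* At the cost of a constant factor, we use $2^{k+1}$ processors.

First we list the orbit. Start with the record $(\pi(x),1)$ at processor $0$. For $t=1,\dots,q$, add a record $(g_t\cdot\pi,g_t\sigma)$ for each record $(\pi,\sigma)$, using the empty upper half of the machine. Sort by pattern, erase each record whose pattern equals that of its predecessor, and sort the blanks to the end. At most $2^k$ records remain. By Lemma 3, the final list has exactly one record for each point of $G\cdot x$.

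A processor with record $(\pi,\sigma)$ computes its point $z=\sigma\cdot x$. For each $t$, it finds the address of the processor holding $g_t\cdot z$ by a lookup on patterns. This preparation takes $n^{O(1)}$ instructions. Processors with no record use a key that the others never query.

The processor holding $z$ maintains $r(z)$ for every register $r$ of the orbit program. Linear combinations and ReLU are local. The instruction $T_{g_t}$ is a lookup on addresses. It costs $O(\ell^3)$, even when applied to $O(\ell)$ registers at once. Any $T_\sigma$ is a composition of at most $q$ of these and costs $O(\ell^4)$.

For $\Sigma_H$, apply (1), with the generators of $H$, to the addresses. This labels each $z$ by the least address in $H\cdot z$ and costs $O(\ell^5)$. One lookup on labels gives both $|H\cdot z|$ and the sum of $r$ over $H\cdot z$. Now
$$(\Sigma_Hr)(z)=\frac{|H|}{|H\cdot z|}\sum_{z'\in H\cdot z}r(z').$$
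The factor is an integer with at most $\ell$ bits. Convert $|H\cdot z|$ to binary by successive comparisons, and compute the factor with a division circuit of size $O(\ell^2)$. The product is then a linear combination of $\ell$ gated copies of the sum.

Finally, processor $0$ fetches the outputs with the query $\pi(x)$. ∎

### 3.6 Proof of Theorem 1

It remains to pass from separated inputs to arbitrary ones. We use a median of several perturbed copies, in the spirit of Lu et al. (2021). We collapse small gaps instead of rounding coordinates, so that the cost does not depend on $\delta$.

**Lemma 5.** *For each $\delta>0$, there are equivariant maps $S_1,\dots,S_{2n+1}:\mathbb R^X\to\mathbb R^X$, computed by ordinary ReLU networks of size $n^{O(1)}$, such that $\|S_j(x)-x\|\le n(2n+2)\delta$ for all $x$ and $j$. For every $x$, the vector $S_j(x)$ is $\delta$-separated for all but at most $n$ indices $j$.*

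*Proof.* Let $s_1\le\dots\le s_{|X|}$ be the sorted coordinates of $x$, and let $d_i=s_{i+1}-s_i$. Let $\phi_j(d)$ be $0$ for $d\le j\delta$, equal to $d$ for $d\ge(j+1)\delta$, and affine in between. Put
$$S_j(x)(a)=x(a)-\sum_i\min\big\{\mathrm{ReLU}(x(a)-s_i),\ d_i-\phi_j(d_i)\big\}.$$
This replaces each gap $d_i$ by $\phi_j(d_i)$, a change of at most $(j+1)\delta$. The result is $\delta$-separated unless some gap lies in $(j\delta,(j+1)\delta)$. Each gap lies in at most one of these intervals. ∎

*Proof of Theorem 1.* Extend $F$ to a continuous equivariant map on $\mathbb R^X$, using Tietze's theorem and averaging.

*The first inequality.* For $0\le k<\ell$, choose an optimal program $\Pi_k$ for $K_k$. The set $\{z:|G\cdot z|\le2^k\}$ is closed, being the union of the fixed spaces of the subgroups of index at most $2^k$. By compactness, there are $\varepsilon'<\varepsilon$ and $\eta>0$ such that, for all these $k$,
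$$\|\Pi_k(z)-F(z)\|\le\varepsilon'\quad\text{if }\operatorname{dist}(z,K)\le\eta\text{ and }|G\cdot z|\le2^k,\tag{2}$$
$$\|F(z)-F(x)\|<\varepsilon-\varepsilon'\quad\text{if }x\in K\text{ and }\|z-x\|\le\eta.\tag{3}$$
Put $\delta=\eta/(n(2n+2))$, and let $D$ be the set of $\delta$-separated points within $\eta$ of $K$.

We build an orbit program for $D$. Applying $\Sigma_G$ to the bit "$z$ has the least pattern in its orbit" gives $|\mathrm{Stab}(z)|$. Comparisons of this integer with constants determine $k(z)=\lceil\log_2|G\cdot z|\rceil$. Run the simulations of all the $\Pi_k$ from Proposition 1, and select the output with $k=k(z)$.

Since $2^{k-1}<|G\cdot z|\le2^k$, this output is $\sigma^{-1}\cdot\Pi_k(\sigma\cdot z)$ for some $\sigma$. By (2) and the equivariance of $F$, it is within $\varepsilon'$ of $F(z)$. The program has $O(\ell^6T_G)+n^{O(1)}$ instructions.

Now substitute each $S_j(x)$ for the input. This is allowed because $S_j$ is equivariant, so the substitution commutes with $T_\sigma$ and $\Sigma_H$. For $x\in K$, Lemma 5 and (3) show that a majority of the $2n+1$ results have error less than $\varepsilon$. So does their coordinatewise median, which costs $n^{O(1)}$ instructions. Lemma 2(2) gives the first inequality.

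*The second inequality.* Let $N$ be an optimal $G$-network. Choose $\eta>0$ such that $\|N(z)-F(x)\|<\varepsilon$ whenever $x\in K$ and $\|z-x\|\le\eta$. Define $\delta$ and $D$ as before, and fix $k<\ell$.

Lemma 2(1) and Proposition 2 give a parallel program with $O(\ell^5c_G)+n^{O(1)}$ instructions that computes $N(z)$ for $z\in D$ with $|G\cdot z|\le2^k$. An equivariant map cannot enlarge an orbit, so $|G\cdot S_j(x)|\le2^k$ for $x\in K_k$. The median of the runs on $S_1(x),\dots,S_{2n+1}(x)$ therefore has error less than $\varepsilon$ on $K_k$.

If $K$ is separated, take $D=K$ in both arguments and omit the maps $S_j$. This removes the factor $n$. ∎

**Remark 1.** Sannai et al. (2024) build an equivariant network from invariant networks for the stabilizers $H_i=\mathrm{Stab}(y_i)$. On an input with trivial stabilizer, their construction divides the $|G|$ processors into $[G:H_i]$ teams of size $|H_i|$. Each team computes one output coordinate, and the teams do not communicate. Theorem 1 shows that a general equivariant network can make all $|G|$ processors cooperate.

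## 4 Some specific cases

### 4.1 Translations of digital images

Let $G=\mathbb Z/a\times\mathbb Z/b$ translate images with $a\times b$ pixels, and let $K$ consist of the digital images with no nontrivial period. Then $K$ is separated and $T_G=\tau_{\lceil\log_2ab\rceil}(\varepsilon;F,K)$. Thus a convolutional network with sparse filters and pooling is equivalent to a general parallel computer with one processor per pixel. The loss is a factor polylogarithmic in $ab$, plus a term that does not depend on the target.

### 4.2 Permutation equivariant maps

Let $S_m$ act on $[0,1]^m$. An input whose distinct values have multiplicities $m_1,\dots,m_r$ provides $m!/(m_1!\cdots m_r!)$ processors. Almost every input provides $m!$ of them, while a point of the diagonal provides one. A target that is hard for ordinary networks on the diagonal is therefore hard for equivariant networks on the cube, whatever hidden actions they use.

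### 4.3 Graphs

Let $S_m$ act on $X=\{1,\dots,m\}^2$, so that $\{0,1\}^X$ is the set of directed graphs with loops.

**Proposition 3.** *Let $K^{(m)}$ be an $S_m$-stable set of graphs with no nontrivial automorphism. Suppose that invariant functions $f_m:K^{(m)}\to\{0,1\}$ are computed by a deterministic Turing machine with work space $O(m)$. Then $c_{S_m}(\varepsilon;f_m)\le m^{O(1)}$, uniformly in $\varepsilon>0$.*

*Proof.* All orbits have size $m!$. For large $m$, this exceeds the number $2^{O(m)}$ of configurations of the machine. Assign one processor to each configuration. It computes the next configuration by a circuit of polynomial size, with halting configurations left fixed.

One lookup replaces this successor map by its square (Fortune & Wyllie, 1978). After $O(m)$ lookups, the initial configuration points to the final one. Hence $T_{S_m}\le m^{O(1)}$, and Theorem 1 applies. ∎

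## 5 Application to the numbers of parameters

### 5.1 A relation between different groups

**Corollary 1.** *Suppose $K$ is stable and $F$ is equivariant under two groups $G$ and $H$. If $R\ge1$ and $|H\cdot x|\le R\,|G\cdot x|$ for all $x\in K$, then*
$$c_G(\varepsilon;F)\le n^{O(1)}R\;c_H(\varepsilon;F).$$

*Proof.* Put $r=\lceil\log_2R\rceil$. The set $K_k$ for $G$ is contained in the set $K_{k+r}$ for $H$. Running a program for $2^{k+r}$ processors on $2^k$ processors gives $T_G=O(R\,(T_H+1))$. Apply Theorem 1 to both groups. ∎

No inclusion or homomorphism between the groups is assumed. If two groups of the same order act freely on $K$, building in either one gives the same optimal parameter count up to $n^{O(1)}$.

### 5.2 Compression of ordinary networks

**Theorem 2.** *Suppose every orbit in $K$ has at least $P$ points. Let an ordinary ReLU network of depth $L$, with at most $W$ edges and vertices in total, have error less than $\varepsilon$ on $K$. Assume that its weights and biases lie in $2^{-b}\mathbb Z\cap[-2^b,2^b]$, where $b\ge1$. Then*
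$$c_G(\varepsilon;F)\le(nb\log W)^{O(1)}\Big(\sqrt W+L\Big\lceil\frac WP\Big\rceil\Big).$$

*Proof.* Round $W$ up to a power of two. The set $K_k$ is empty unless $2^k\ge P$. By Theorem 1, it suffices to evaluate the network within the stated time on $R=\min\{W,2^{\lceil\log_2P\rceil}\}$ processors.

Use $W$ virtual processors, each responsible for at most one edge or vertex. Suppose first that each knows the description of its edge or vertex, which has $b'=O(b+\log W)$ bits. The input vertices select their coordinates. In one round, each edge looks up the value of its tail and multiplies it by its weight, using $O(b)$ gated copies. Each non-input vertex then looks up the sum over its incoming edges and applies its bias and activation. After $L$ rounds all values are correct, and processor $0$ fetches the outputs. On $R$ processors, this costs $(nb\log W)^{O(1)}LW/R$.

It remains to load the descriptions. They form a table with $R$ rows of $w=b'W/R$ bits, and processor $u$ needs row $u$. We use bit extraction (Bartlett et al., 1998). Let $Q$ be the largest power of two not exceeding $\max\{1,\sqrt{R/w}\}$. Store each block of $Q$ rows as one integer coefficient.

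A processor selects its block in $O((R/Q)\log W)$ instructions. For an integer $0\le z<2^{i+1}$, the leading bit is
$$\mathrm{ReLU}(z-2^i+1)-\mathrm{ReLU}(z-2^i).$$
So the processor can extract the $Qw$ bits one at a time and select its row, in $O(Qw)$ instructions. Both $R/Q$ and $Qw$ are $O(\sqrt{Rw}+w)$, and $Rw=b'W$. ∎

A $G$-network with $p$ free parameters has at most $p|G|$ edges and non-input vertices, so no symmetry can save more than a factor $|G|$. Suppose the action on $K$ is free and $W\ge|G|^2$. Theorem 2 then reduces the parameter count of the given network by this full factor, up to $L(nb\log W)^{O(1)}$. The given network need not have any symmetry.

### 5.3 The power of polynomially many free parameters

Consider groups $G_m$ acting on sets $X_m$ of size $m^{O(1)}$, stable sets $K^{(m)}\subset\{0,1\}^{X_m}$, and invariant functions $f_m:K^{(m)}\to\{0,1\}$. Call the family *parameter-efficient* if $c_{G_m}(1/2;f_m)\le m^{O(1)}$. The weights may be arbitrary real numbers.

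**Theorem 3.** *Every parameter-efficient family can be computed in polynomial space with polynomial advice, and some such family is $\mathsf{PSPACE}$-hard. Consequently, there is a parameter-efficient family without polynomial-size Boolean circuits if and only if $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$.*

Polynomial-size circuits have the same power as polynomial-size ordinary ReLU networks with rational weights of polynomial length.

To remove the real weights, we follow the approach of Cucker & Grigoriev (1997). We need the following result of Renegar (1992), in the form given by Koiran & Perifel (2009). Take $N\ge2$ integer polynomials in $v$ variables, with degree at most $d$ and coefficients of at most $\beta$ bits. They attain $(Nd)^{O(v)}$ sign vectors on $\mathbb R^v$. Given their coefficient lists and an index $i$, any entry of the $i$-th attained sign vector can be computed in work space polynomial in $v$, $\log(Nd)$ and $\log\beta$.

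*Proof.* By Lemma 2(1), there is an orbit program with $s=m^{O(1)}$ instructions whose last register, on $K^{(m)}$, is positive exactly when $f_m=1$. Replace its real coefficients by variables $\theta_1,\dots,\theta_v$, where $v\le2s$.

For each register $r$ and each $x\in\{0,1\}^{X_m}$, define $P_{r,x}\in\mathbb Z[\theta]$ by following the instructions. Replace each ReLU by the identity or by zero, according to the sign of its argument at $x$ for the true coefficients. Then $P_{r,x}$ evaluates to $r(x)$ at the true coefficients. Its degree is at most $s$, and its coefficients are bounded by $(2|G_m|)^s$.

For each $r$, the true signs of $(P_{r,x})_x$ form one of at most $2^{m^{O(1)}}$ attained sign vectors. The advice contains the index of this vector for every $r$. It also contains the instructions without their real coefficients, with each subgroup given by the numbering circuit of Lemma 3.

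We compute coefficients and signs recursively along the list of registers. A coefficient of $P_{r,x}$ is obtained from coefficients and signs of earlier registers, with a loop over $H$ in the case of $\Sigma_H$. A sign is obtained from the advice by Renegar's algorithm, recomputing each coefficient when it is read. Each level of the recursion uses polynomial space, and there are $O(s)$ levels. This proves the first assertion.

For the second, encode a word $w\in\{0,1\}^m$ as a directed path on $m$ vertices, with a loop at the $i$-th vertex when $w_i=1$. Let $K^{(m)}$ consist of all relabelings of these graphs. They have no nontrivial automorphisms. Let $f_m=1$ when $w$ encodes a true quantified Boolean formula. This problem is $\mathsf{PSPACE}$-hard and solvable in linear space. By Proposition 3, the family is parameter-efficient.

If $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, the first assertion gives polynomial-size circuits for every parameter-efficient family. Conversely, such circuits for the family just constructed give $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. ∎

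## 6 Conclusion

We have identified the optimal number of free parameters of an equivariant ReLU network with a parallel running time, in which the orbit of the input supplies the processors. The identification holds for each target separately and for every finite permutation group. It shows that groups with equally large orbits are interchangeable, and it converts parallel algorithms into equivariant approximators.

The savings concern parameters. Evaluating the network can still cost $|G|$ times its parameter count. Our separation from ordinary networks is unconditional at fixed depth (Section 3.1) but conditional at unrestricted depth, and Theorem 3 shows that the condition is necessary for Boolean targets. We do not know whether the factor $n$ in Theorem 1 is needed for domains that are not separated, and infinite groups remain to be treated.

## Appendix A. Sorting and lookups

*Proof of Lemma 1.* Append the address to each key to break ties. Bitonic sorting (Batcher, 1968) consists of $O(k^2)$ stages. In each stage, processors $u$ and $u^j$ compare their records for one fixed $j$, and their address bits decide which keeps the smaller one. Exchanging, comparing and selecting records takes $O(k+b+v)$ instructions per stage.

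For a lookup we follow Nassimi & Sahni (1981). Use $2^{k+1}$ virtual processors. Half of them hold the keys with their vectors. The other half hold the queries, treated as keys, with zero vectors. Sort all records, retaining their original addresses. Equal keys now occupy intervals.

After stage $j$ of the following process, each processor knows these data about its aligned block of $2^j$ addresses:

- the first and last keys of the block;
- the sums, within the block, of the vectors with each of those two keys;
- the sum, within the block, of the vectors with its own key.

The two halves of the next larger block can share only the key at their common boundary. Hence an exchange of these data and $O(b+v)$ local instructions update them.

After $k+1$ stages, every record has the total for its key. Sorting by original address returns the answers. ∎

## Appendix B. Short words in permutation groups

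*Proof of Lemma 3.* We use induction on $|H|$, the trivial group being clear. Choose a point $a$ whose orbit $\Omega$ has size $d\ge2$.

Suppose $A\subset\Omega$ misses a fraction $\rho$ of $\Omega$. For uniformly random $g\in H$, transitivity shows that $A\cup gA$ misses a fraction $\rho^2$ on average. Start from $A=\{a\}$ and choose successively $t=\lceil2\log_2d\rceil$ elements $h_1,\dots,h_t$ that do at least as well as the average. The fraction missed at the end is at most
$$(1-1/d)^{2^t}\le e^{-d}<1/d,$$
so nothing is missed. For every $a'\in\Omega$, we can therefore fix a product $w_{a'}=h_t^{e_t}\cdots h_1^{e_1}$ that sends $a$ to $a'$.

Each $h\in H$ factors uniquely as $w_{ha}h'$ with $h'\in\mathrm{Stab}_H(a)$. List first the elements given by induction for this stabilizer, and then $h_1,\dots,h_t$. The total length is at most
$$3\log_2(|H|/d)+3\log_2d=3\log_2|H|.$$

The recursion has at most $n$ levels, each with a table of at most $n$ products. Computing $e(h)$ takes one table access and one multiplication of permutations per level. Indexing the factors in mixed radix gives the required numbering of $H$. Both computations have circuits of size $n^{O(1)}$. ∎
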